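# On a Short Proof of NP-Completeness for the Minimal Revision Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a robot cannot carry out a task given by a Büchi automaton, it can propose a weaker task by deleting literals from the automaton's transition labels. The Minimal Revision Problem (MRP) asks for the fewest deletions that make the task feasible. Kim, Fainekos and Sankaranarayanan showed that its decision version is NP-complete. This paper gives a direct reduction from Vertex Cover with no branching gadgets, no weights and no intermediate path problem. The system merely lists the edges of the graph. As a result, the problem is NP-complete even when the system is a single cycle and the automaton has one state, labeled by a negation-free formula in disjunctive normal form.

**Index Terms:** Motion planning, specification revision, Büchi automata, NP-completeness.

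## I. Introduction

Automata theoretic planning models a robot as a finite state machine and its mission as an automaton on infinite words. A plan is a behavior of the machine that the automaton accepts (De Giacomo and Vardi 1999). When no plan exists, a useful planner should tell the user which nearby mission is feasible.

Fainekos (2011) raised this question for temporal logic specifications. Kim, Fainekos and Sankaranarayanan (2012, 2014) formalized it for automata as the Minimal Revision Problem (MRP) and established its NP-completeness. They pass from MRP to a path problem called Minimal Connecting Edge (MCE), to which they reduce 3-CNF-SAT. The reduction uses a six-node gadget per variable, an eight-node gadget per clause, and edge weights that force a consistent truth assignment.

Shorter reductions are known for path problems of this type. The shortest that we know, due to Eiben and Kanj (2017), starts from Vertex Cover. It chains together one branching gadget per edge, and then translates paths into covers and covers into paths.

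In this paper, we show that the hardness of MRP can be proved without any choice of path. The transition labels are in Disjunctive Normal Form (DNF), and a DNF formula can already express the definition of a vertex cover.

## II. Problem Formulation

The following example contains the whole idea.

**Example 1 (Patrol).** A robot drives forever along a fixed route through every street of a town. Each street has two intersections as its ends. The mission is: "At all times, for some intersection $v$, hold a permit and be on a street that ends at $v$." The robot has no permit, so the mission fails. Suppose that we waive the permit for the intersections in a set $C$. The mission becomes feasible exactly when every street has an end in $C$, that is, when $C$ is a vertex cover.

A revision could also waive the requirement on the robot's position. We rule this out by stating that requirement more times than the revision can afford to delete.

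**Problem 1 (MRP, informal).** Given a system and a specification that it cannot satisfy, delete as few literals as possible from the specification so that the system can satisfy it.

**Contributions:** We prove that the decision version of MRP, as defined by Kim et al. (2014), is NP-complete. The only hardness result that the proof uses is Karp's theorem on Vertex Cover. The hard instances have a single-cycle system and a one-state automaton with a negation-free DNF label.

For completeness, the Appendix also treats MCE and the variant of MRP without disjunctions. The argument there adapts the known chain reduction, and we do not claim it as new.

## III. Preliminaries

Let $\Pi$ be a finite set of atomic propositions. A subset of $\Pi$ is read as the truth assignment that makes exactly its members true.

**Definition 1 (FSM).** A Finite State Machine $\mathcal T=(Q,Q_0,\to,h,\Pi)$ has a finite state set $Q$, initial states $Q_0\subseteq Q$, a transition relation $\to$ on $Q$, and a labeling $h:Q\to 2^\Pi$. A *path* is an infinite sequence $q_0\to q_1\to\cdots$ with $q_0\in Q_0$. Its *trace* is $h(q_0)h(q_1)\cdots$.

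**Definition 2 (Specification automaton).** A specification automaton $\mathcal B$ has a finite state set $S$, an initial state $s_0$, a set $F\subseteq S$ of final states, and a DNF formula $\Phi(s,s')$ over $\Pi$ for each pair of states. We call these formulas *guards* and their disjuncts *terms*. The automaton *accepts* a trace $l_0l_1\cdots$ if there is a state sequence $s_0s_1\cdots$ that visits $F$ infinitely often and has $l_i\models\Phi(s_i,s_{i+1})$ for all $i$.

We say that $\mathcal B$ is *satisfiable on* $\mathcal T$ if it accepts the trace of some path of $\mathcal T$.

Satisfiability is decidable in polynomial time by the usual product construction (Clarke et al. 1999). Form the graph on $Q\times S$ with an edge from $(q,s)$ to $(q',s')$ whenever $q\to q'$ and $h(q)\models\Phi(s,s')$. Then test whether some node of $Q\times F$ lies on a cycle and is reachable from $Q_0\times\{s_0\}$.

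Kim et al. (2014) assume that all states of $\mathcal T$ are reachable and that tautologies and contradictions inside guards have been replaced by constants. All the instances constructed below meet these assumptions. Their product reads $h(q')$ in place of $h(q)$, which skips the first letter of a trace. All our arguments hold under either convention.

## IV. The Specification Revision Problem

**Definition 3 (Revision).** A *revision* of $\mathcal B$ is a set $R$ of literal occurrences in its guards. The *relaxation* $\mathcal B_R$ is obtained by deleting these occurrences, that is, replacing them by $\top$. The revision is *valid* if $\mathcal B_R$ is satisfiable on $\mathcal T$.

Occurrences in different terms are deleted and counted separately. Thus $|R|$ is the distance from $\mathcal B$ to $\mathcal B_R$ used by Kim et al. (2014).

**Problem 2 (MRP, decision version).** Given $\mathcal T$, an automaton $\mathcal B$ that is not satisfiable on $\mathcal T$, and an integer $k$, is there a valid revision $R$ with $|R|\le k$?

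### A. NP-Completeness of MRP

Vertex Cover asks, for a graph $G=(V,E)$ and an integer $k$, whether some set of at most $k$ vertices meets every edge. It is NP-complete (Karp 1972). We may assume that $E=\{e_1,\dots,e_m\}$ with $m\ge1$, that no vertex is isolated, and that $0\le k\le|V|$.

**Theorem 1.** *Problem 2 is NP-complete. It remains so when $\mathcal T$ is a single cycle with one initial state, and $\mathcal B$ has one state and a negation-free DNF guard.*

*Proof.* The problem is in NP: guess $R$ and run the test of Section III on $\mathcal B_R$. For hardness, let $(G,k)$ be an instance of Vertex Cover. Take one proposition $z$ and, for each vertex $v$, propositions $v_0,\dots,v_k$, which we call the *copies* of $v$.

*a) System:* $\mathcal T$ is the cycle $e_1\to e_2\to\cdots\to e_m\to e_1$, started at $e_1$. The propositions true at a state $e$ are the copies of the two ends of $e$. In particular, $z$ is never true.

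*b) Specification:* $\mathcal B$ has one state, which is initial and final. Its loop has the guard

$$\Phi=\bigvee_{v\in V}\,(z\wedge v_0\wedge\cdots\wedge v_k).$$

The construction takes polynomial time, and $\mathcal B$ is not satisfiable on $\mathcal T$ because $z$ is never true. For a revision $R$, let $C(R)$ be the set of vertices whose term loses $z$.

**Claim 1.** *A revision $R$ with $|R|\le k$ is valid if and only if $C(R)$ is a vertex cover.*

Since $|R|\le k$, every term keeps at least one copy of its vertex. So the relaxed term of $v$ holds at a state $e$ exactly when $v\in C(R)$ and $v\in e$. The only path of $\mathcal T$ runs through all the edges forever, so $R$ is valid exactly when every edge has such a $v$. This proves the claim.

We always have $|C(R)|\le|R|$, and any set $C\subseteq V$ arises as $C(R)$ by deleting just $|C|$ occurrences of $z$. Hence a valid revision of size at most $k$ exists if and only if a vertex cover of size at most $k$ exists. ∎

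**Example 2.** Let $G$ have the edges $ab$ and $bc$, and let $k=1$. The system alternates between the labels $\{a_0,a_1,b_0,b_1\}$ and $\{b_0,b_1,c_0,c_1\}$, and

$$\Phi=(z\wedge a_0\wedge a_1)\vee(z\wedge b_0\wedge b_1)\vee(z\wedge c_0\wedge c_1).$$

The only valid revision of size one deletes $z$ from the middle term. It corresponds to the cover $\{b\}$.

**Remark 1.** The restricted case of Theorem 1 needs the disjunction. With a single cycle, one automaton state and a single term, the optimal revision just deletes the literals that fail somewhere on the cycle.

### B. Approximation Bound

Kim et al. (2014) show that their heuristic for MRP has no constant approximation ratio. The construction above shows that this is unavoidable unless $\mathrm P=\mathrm{NP}$.

We use Hitting Set, which asks for a smallest subset of $V$ that meets each of the nonempty sets $e_1,\dots,e_m\subseteq V$. It is Set Cover with the roles of sets and elements exchanged. Therefore it has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$ (Bellare et al. 1993).

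**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a valid revision within a constant factor of the minimum size, even on the restricted instances of Theorem 1.*

*Proof.* Claim 1 never uses $|e_i|=2$. Apply the construction to a Hitting Set instance with optimum $\tau$, taking $k=|V|$. There is a valid revision of size $\tau$. Conversely, every valid revision $R$ gives a hitting set of size at most $|R|$: take $C(R)$ if $|R|\le|V|$, and take $V$ otherwise. An $\alpha$-approximation for MRP therefore gives one for Hitting Set. ∎

## V. Related Work

The problem and its NP-completeness are due to Kim et al. (2012, 2014). Kim and Fainekos (2014) derive from it the hardness of a version with preferences.

MCE is a weighted form of the problem of finding a path with the fewest colors or labels (Yuan et al. 2005; Fellows et al. 2010). In robotics, this problem appears as Minimum Constraint Removal, which Hauser (2013) proved NP-hard by reduction from Set Cover. We take the use of a covering problem from this literature.

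The closest proof is that of Eiben and Kanj (2017, Theorem 3.1). Using it for MRP involves three steps:

1. Build a chain with one branching gadget per edge.
2. Show that paths with few colors correspond to small covers.
3. Encode the colored graph as a system and a specification.

That argument is already short. The proof of Theorem 1 replaces the three steps by writing down the edge list and evaluating one formula on it. It also covers systems with only one path, where the colored path problem is trivial. In exchange, it uses disjunctions, and its instances are larger by a factor of order $k$.

Deleting conditions from rules so that they cover given examples is an established theme of theory revision in machine learning. Mooney and Ourston (1994) approach it as a covering problem. Argamon-Engelson and Koppel (1998) prove NP-completeness of a related problem in which only designated components may be revised. Switching a rule on by deleting a false literal, as we do with $z$, occurs in their reduction. Protecting an item by replicating it beyond the budget is a standard device.

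## VI. Conclusions

We gave a direct proof that the decision version of MRP is NP-complete, in which the system is the edge list of a graph and the specification restates the definition of a vertex cover. The proof shows that, with DNF guards, revision is hard even when the robot has only one possible behavior. It would be useful to know which restrictions on the guards, among those met by practical missions, make exact revision tractable.

## VII. Appendix: The Minimal Connecting Edge Problem and Conjunctive Guards

We state MCE following Kim et al. (2014). The proof below is the chain reduction of Eiben and Kanj (2017) with the junction nodes between gadgets left out. Theorem 1 does not depend on it.

**Problem 3 (MCE).** The input consists of:

- a directed graph with nodes $s$ and $t$ and no path from $s$ to $t$;
- a set of candidate edges not in the graph, with nonnegative weights, partitioned into classes;
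- a weight limit $W$.

Is there a union of classes, of total weight at most $W$, whose addition creates a path from $s$ to $t$?

**Theorem 2.** *MCE is NP-complete. So is Problem 2 when $\mathcal B$ has one state, its guard is a single conjunction, and $\mathcal T$ is arbitrary.*

*Proof.* Membership in NP follows by guessing the classes or the revision. For hardness, let $(G,k)$ be an instance of Vertex Cover as in Section IV. Form the layers $L_i=\{(i,v):v\in e_i\}$ for $1\le i\le m$. Give $(i,v)$ the color $v$, and draw an edge from every node of $L_i$ to every node of $L_{i+1}$ for $i<m$.

For $C\subseteq V$, the layers can be crossed using only colors in $C$ exactly when each layer has a node with color in $C$. This says that $C$ is a vertex cover.

*a) MCE:* Add edges from a new node $s$ to all of $L_1$, and from all of $L_m$ to a new node $t$. The edges into $t$ form the given graph. All other edges are candidates, and the class of $v$ consists of those that enter a node of color $v$. Give one edge in each class weight $1$ and the others weight $0$, and set $W=k$. The classes of the vertices in $C$ have total weight $|C|$, and they connect $s$ to $t$ exactly when $C$ is a vertex cover.

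*b) Conjunctive guards:* Take the layered graph as $\mathcal T$, with all edges from $L_m$ to $L_1$ added. Let $Q_0=L_1$, $\Pi=V$ and $h(i,v)=\{v\}$. Give the one-state automaton the guard $\bigwedge_{v\in V}\neg v$, which fails at every state. Deleting $\neg v$ for all $v\in C$ costs $|C|$ and permits exactly the states with color in $C$. This revision is valid exactly when $C$ is a vertex cover. ∎
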